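# Selection of multipliers by smoothing methods for optimal control of the obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the max-function in optimal control of the obstacle problem leads to C-stationary points. On biactive sets their multipliers can be far from unique, and we ask which ones the method computes. We treat the Laplacian with a constant shift. If the smoothed max-function leaves zero with order $k$, then, under geometric assumptions on the active sets, the linearized state equation converges on the biactive set to an equation with the operator $-\Delta+kW^{k-1}$. Here $W$ solves $\Delta W=W^k$ and blows up at the boundary of that set. Infinite order leads to Liouville's equation. In three configurations with a degenerate control bound, the same operator determines the local limit of the multipliers of every convergent sequence of stationary points. For a model problem on a ball with zero shift, the adjoint states converge if and only if the smoothing has an order. A second example shows that the order can also decide whether a non-optimal control is a limit of local minimizers.

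**Mathematics Subject Classification.** 49K20, 49M20, 35J61, 90C33.

**Keywords and phrases.** Obstacle problem, optimal control, smoothing, C-stationarity, boundary blow-up, regular variation.

## 1. Introduction

We consider the problem of minimizing

$$J(y,u)=\tfrac12\|y-y_d\|_{L^2}^2+\tfrac\alpha2\|u-u_d\|_{L^2}^2 \tag{P}$$

over $y\in H_0^1(\Omega)$ and $u_a\le u\le u_b$, where $y=S(u)$ solves the obstacle problem

$$-\Delta y+\lambda=u,\qquad y\le\psi,\quad \lambda\ge0,\quad \lambda\,(y-\psi)=0. \tag{1.1}$$

### The smoothing scheme and its multipliers

Schiela and Wachsmuth [15], building on [9, 11], replace (1.1) by a semilinear equation with a parameter $c\to\infty$, a shift $\bar\lambda$, and a smooth approximation $\max_c$ of $\max(0,\cdot)$. We call the resulting control problem $(\mathrm P_c)$ and its control-to-state map $S_c$. Its stationary points are the solutions of

$$-\Delta y_c+\lambda_c=u_c,\qquad \lambda_c={\max}_c\big(\bar\lambda+c(y_c-\psi)\big), \tag{1.2a}$$

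$$-\Delta p_c+V_cp_c=y_c-y_d,\qquad V_c=c\,{\max}_c'\big(\bar\lambda+c(y_c-\psi)\big), \tag{1.2b}$$

$$u_c=\operatorname{proj}_{[u_a,u_b]}(u_d-p_c/\alpha). \tag{1.2c}$$

Set $\mu_c=V_cp_c$. In [15], subsequential limits of these quantities are shown to be C-stationary. This means that they satisfy the projection formula, that $\mu^*$ vanishes on $\{y^*<\psi\}$, and that

$$-\Delta p^*+\mu^*=y^*-y_d,\qquad p^*\lambda^*=0,\qquad p^*\mu^*\ge0 .$$

Strong stationarity requires in addition $p^*\le0$ and $\mu^*\le0$ on the biactive set $\{y^*=\psi,\ \lambda^*=0\}$. It can fail when a control bound coincides with $-\Delta\psi$, see [16]. The example given in [15], due to G. Wachsmuth, is

$$\psi=u_a=u_d=0,\qquad u_b=1,\qquad y_d=-1. \tag{1.3}$$

Here $u^*=y^*=0$, and every bounded $V\ge0$ yields C-stationary multipliers $p^*=(-\Delta+V)^{-1}1$, $\mu^*=Vp^*$. So the optimality system leaves a whole function undetermined. *Do the multipliers of the smoothed problems converge, and which ones do they select?*

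### Main results

The answer depends on the smoothing only through the order $k\in[2,\infty]$ with which it leaves zero, see Definition 1.1. For a sufficiently regular open set $G$ let

$$V_{G,k}=\begin{cases}kW^{k-1},\quad \Delta W=W^k,\ W>0&\text{if }k<\infty,\\ e^W,\quad \Delta W=e^W&\text{if }k=\infty,\end{cases}\qquad W\to+\infty\ \text{ at }\partial G. \tag{1.4}$$

In the plane, $V_{G,\infty}$ is twice the squared density of the Poincaré metric of $G$. We prove the following for constant shifts.

- For a fixed control whose active sets satisfy Assumption 3.2, the whole family $S_c'(u)$ converges in the strong operator topology. On the open biactive set $G$ the limit is $(-\Delta+V_{G,k})^{-1}$ (Theorem 3.3).
- In three configurations with $u_a=-\Delta\psi$, this operator gives the limit of $p_c$ and $\mu_c$ on a biactive region $G$, for every convergent sequence of stationary points (Theorem 4.1).
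- For (1.3) on a ball with $\bar\lambda=0$, the adjoint states converge if and only if the smoothing has an order (Theorem 5.1). Thus exactly a one-parameter family of multipliers can be the limit of the whole path.
- In a second example, a threshold depending on $k$ decides whether a C-stationary control is reached by the method (Theorem 5.3).

For instance, the smoothing function of [11, 15] has order three. In (1.3) it selects $\mu^*=3W^2p^*$, where $\Delta W=W^3$ in $\Omega$ and $W=\infty$ on $\partial\Omega$.

The closest earlier work is by Alphonse and Wachsmuth [1]. For much more general data and penalties, they prove that a subsequence of the derivatives converges in the weak operator topology to an element of a generalized derivative of $S$. Rauls and Wachsmuth [14] describe these elements by capacitary measures, which are unrestricted in the interior of the biactive set. Example 1.2 of [1] finds the limit $(-\Delta)^{-1}$ for $u=\psi=0$ and penalties vanishing at the origin. The smoothings of [15] are positive there. We are not aware of an earlier identification of their limit on a biactive set.

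In finite-dimensional convex programming, it is known that the asymptotics of a penalty function select among optimal solutions [2, 5]. The theory of the blow-up problems (1.4) rests on the work of Keller [10] and Osserman [13]. For uniqueness results see Marcus and Véron [12].

### Standing assumptions

**(A.i)** $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded Lipschitz domain, and $\psi\in C^2(\bar\Omega)$ with $\psi\ge0$ on $\partial\Omega$.

**(A.ii)** $\alpha>0$ and $y_d,u_d,u_a,u_b\in C(\bar\Omega)$, with $u_a<u_b$ on $\bar\Omega$.

**(A.iii)** The shift $\bar\lambda\ge0$ is constant.

### Assumptions on the smoothing function

We take $\max_c(x)=c^{-1}\beta(cx+\frac12)$. The profile $\beta\in C^{1,1}(\mathbb R)$ is convex, vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $z-\frac12$ for $z\ge1$. Let $\Phi(z)=\int_0^z\beta$.

**Definition 1.1.** The smoothing has *order* $k\in[2,\infty]$ if

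$$\theta(z):=\frac{\Phi(z)\beta'(z)}{\beta(z)^2}\longrightarrow\frac k{k+1}\qquad\text{as }z\searrow0 .$$

For $k=\infty$, expressions in $k$ are read as their limits. The profile $z^2/2$ on $[0,1]$ has order 2, and the profile $z^3(2-z)/2$ of [15, (1.9)] has order 3. A profile equal to $e^{-1/z}$ for small $z>0$ has infinite order. The quotient $\theta$ is borrowed from de Haan's characterization of extreme value domains of attraction [7], applied to the distribution function $\beta'$. Except in Section 5.1, we assume that the smoothing has order $k$.

### Notation and tools

Positive constants $K,\kappa$ are independent of $c$. Balls are denoted by $B_r(x)$, and $v_\pm=\max(\pm v,0)$. Differential inequalities are meant in the sense of distributions.

A bounded open set $G$ is called *regular* if $|B_r(x)\setminus\bar G|\ge\kappa|B_r|$ for all $x\in\partial G$ and $r>0$. Lipschitz sets are regular, and so are the components of a regular set. For regular $G$ we have $|\partial G|=0$. With $d=\operatorname{dist}(\cdot,\partial G)$ there is also $\kappa_0\in(0,1)$ such that

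$$|B_{2r}(x)\setminus G|\ge\kappa_0|B_{2r}|\qquad\text{for }x\in G,\ r\ge d(x). \tag{1.5}$$

Besides Kato's inequality $\Delta v_+\ge\chi_{\{v>0\}}\Delta v$, we use three classical facts.

**(T.i)** If $v$ is continuous and $\Delta v\le m$ in $B_r(x)$ with $m\ge0$, then $v(x)\ge|B_r|^{-1}\int_{B_r(x)}v-mr^2$.

**(T.ii)** Let $F(s)=\kappa s_+^m$ with $m>1$, or $F(s)=e^s$. Continuous solutions of $\Delta v\ge F(v)$ in $B_r(x)$ satisfy $v(x)\le K(F,r)$, see [10, 13].

**(T.iii)** If $G$ is regular and $v\in H^1(\mathbb R^n)$ vanishes a.e. outside $G$, then $v\in H_0^1(G)$. Indeed, quasi-every point is a Lebesgue point of $v$ [6, Section 4.8]. So $v=0$ quasi-everywhere outside $G$, and [8, Theorem 4.5] applies.

## 2. Rescaling of the regularized equation

Let $\{u_c\}$ be bounded in $L^\infty(\Omega)$ and $y_c=S_c(u_c)$. With

$$f_c=u_c+\Delta\psi,\qquad Z_c=c^2(y_c-\psi)+c\bar\lambda+\tfrac12,$$

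equation (1.2a) becomes

$$-\Delta Z_c+c\beta(Z_c)=c^2f_c,\qquad V_c=c\beta'(Z_c). \tag{2.1}$$

The maximum principle gives $Z_c\le Kc$, so $\lambda_c\le K$ and $y_c\le\psi+K/c$. Hence $y_c-K/c$ is a subsolution of (1.1). Also, $S(u_c)-\bar\lambda/c-1/(2c^2)$ is a subsolution of (1.2a). We recover the estimate

$$\|y_c-S(u_c)\|_{L^\infty}\le K/c \tag{2.2}$$

of [15, Theorem 2.10].

### 2.1. The rescaled nonlinearity

The relevant values of $Z_c$ are those for which $V_c$ is of size one. For $c>1$ choose $z_c$ with $c\beta'(z_c)=1$, and put

$$\sigma_c=c\beta(z_c),\qquad b_c(s)=\frac{\beta(z_c+\sigma_cs)}{\beta(z_c)},\qquad U_c=\frac{Z_c-z_c}{\sigma_c}.$$

By convexity, $0<\sigma_c\le z_c\to0$. We have $U_c=M_c+\Lambda_c(y_c-\psi)$, where both $\Lambda_c=c^2/\sigma_c$ and $M_c=(c\bar\lambda+\frac12-z_c)/\sigma_c$ tend to infinity. Moreover,

$$-\Delta U_c+b_c(U_c)=\Lambda_cf_c,\qquad V_c=b_c'(U_c). \tag{2.3}$$

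**Lemma 2.1.** *Let $b(s)=(1+s/k)_+^k$ if $k<\infty$, and $b(s)=e^s$ if $k=\infty$. Then $b_c\to b$ and $b_c'\to b'$ locally uniformly on $\mathbb R$. There is $\delta>0$ such that*

$$b_c(s)\ge(1+s/5)^{3/2}\qquad\text{whenever } s\ge0 \text{ and } z_c+\sigma_cs\le\delta. \tag{2.4}$$

*Proof.* For $s>-z_c/\sigma_c$ write $z=z_c+\sigma_cs$ and $h_c(s)=\Phi(z)/(\sigma_c\beta(z))$. Then

$$h_c(0)=\theta(z_c),\qquad h_c'(s)=1-\theta(z),\qquad(\log b_c)'(s)=\theta(z)/h_c(s).$$

Hence $h_c(s)-\frac{k+s}{k+1}\to0$ uniformly on bounded parts of this interval. The function $h_c$ is positive, and it tends to zero at the left endpoint because $\Phi(z)\le z\beta(z)$. This forces $z_c/\sigma_c\to k$.

Therefore $(\log b_c)'\to k/(k+s)$ locally uniformly on $(-k,\infty)$. Since $b_c(0)=1$, we get $b_c\to b$ there, and by monotonicity on all of $\mathbb R$. The functions are convex and $b\in C^1$, so they converge locally uniformly together with their derivatives.

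Finally, choose $\delta$ with $\frac35\le\theta\le2$ on $(0,\delta]$. In the range of (2.4) we have $h_c(s)\le2+\frac25s$, so $(\log b_c)'\ge3/(10+2s)$. Integration gives (2.4). ∎

Each $b_c$ grows only linearly at infinity. An interior bound of Keller–Osserman type holds nevertheless.

**Lemma 2.2.** *Let $G\subset\Omega$ be open. Suppose that on each compact subset of $G$ we have $f_c\le0$ for large $c$. Then on each such subset $U_c$ is bounded above, uniformly for large $c$.*

*Proof.* Let $\bar B_r(x_0)\subset G$ and $\gamma^2=\beta'(\delta/2)$. For large $c$, convexity gives $\Delta Z_c\ge c\gamma^2(Z_c-\delta/2)$ in this ball. Compare $Z_c-\delta/2$ with

$$Kc\,\frac{\sum_i\cosh\big(\gamma\sqrt c\,(x-x_0)_i\big)}{\cosh\big(\gamma r\sqrt{c/n}\big)}.$$

At $x_0$ this function tends to zero. Hence $Z_c\le\delta$ on any compact subset of $G$ for large $c$. There (2.4) yields $\Delta U_c\ge((U_c)_+/5)^{3/2}$, and (T.ii) applies. ∎

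### 2.2. The limit potential

A function $U>-k$ solves $\Delta U=b(U)$ if and only if $V=b'(U)$ solves

$$\Delta\log V+\frac1{k-1}|\nabla\log V|^2=\frac{k-1}k\,V. \tag{2.5}$$

We call a positive solution of (2.5) in $G$ *large* if it tends to infinity at $\partial G$. The large solutions are exactly the functions (1.4). The next result is of a well-known type, cf. [12]. We include a proof that covers regular sets and compares different orders.

**Proposition 2.3.** *Let $G$ be regular. Every large solution satisfies*

$$K^{-1}d^{-2}\le V\le Kd^{-2}. \tag{2.6}$$

*If $V$ and $\tilde V$ are large solutions for the orders $k\le l$, respectively, then $\tilde V\le V$. The inequality is strict if $k<l$. In particular, large solutions are unique.*

*Proof.* Equation (2.5) is invariant under $V\mapsto r^2V(x_0+r\,\cdot)$, so (T.ii) gives the upper bound.

For the lower bound, note that $v=\log V$ satisfies $\Delta v\le e^v$. Given $\eta>0$, the function $v+2\log(d+\eta)$ attains its minimum $m$ at some $x_0\in G$. Suppose $m<0$, and let $r=d(x_0)+\eta$. The function $\tilde v=\min(v+2\log r,0)$ vanishes near $\partial G$. Its extension by zero satisfies $\Delta\tilde v\le r^{-2}$ in $\mathbb R^n$. Moreover, $\tilde v(x_0)=m$ and $\tilde v\ge m-2\log3$ in $B_{2r}(x_0)$. By (T.i) and (1.5),

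$$m\ge(1-\kappa_0)(m-2\log3)-4 .$$

Thus $m$ is bounded below independently of $\eta$, which proves (2.6).

It follows that $\tau=\sup_G\tilde V/V$ is finite. Suppose $\tau>1$. Take a maximizing sequence $x_j$ and rescale both solutions around $x_j$ with $r=d(x_j)$. By (2.6), the rescaled functions lie between positive constants on $B_{1/2}$. Interior estimates for $\Delta U=b(U)$ give a subsequence converging in $C^2(B_{1/4})$.

Denote the limits again by $V,\tilde V$. Then $\log(\tilde V/V)$ has the maximum $\log\tau$ at the origin. At this point

$$0\ge\Delta\log\frac{\tilde V}V=\frac{l-1}l\tilde V-\frac{k-1}kV+\Big(\frac1{k-1}-\frac1{l-1}\Big)|\nabla\log V|^2>0,$$

a contradiction. If $k<l$, the same computation excludes points of $G$ where $\tilde V=V$. ∎

### 2.3. A convergence criterion

Suppose that $E_c$ is continuous, $\Delta E_c$ is locally bounded, and $-\Delta E_c+b_c(E_c)\ge F_c\ge0$ in a bounded open set $O$. Kato's inequality gives

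$$\Delta\min(E_c,M)\le b_c(M)-F_c\,\chi_{\{E_c<M\}}\qquad\text{for all }M\in\mathbb R. \tag{2.7}$$

If $E_c\ge0$ on $\partial O$, the choice $M=0$ yields a uniform lower bound. So in this case

$$E_c\ge-K\quad\text{and}\quad\Delta\min(E_c,M)\le b_c(M)\quad\text{in }O,\ \text{ for each $M$ and large }c. \tag{2.8}$$

Testing (2.7) with a cut-off function then bounds $F_c\chi_{\{E_c<M\}}$ in $L^1_{\rm loc}(O)$. Consequently,

$$E_c\to\infty\text{ in measure on any set where }F_c\to\infty\text{ a.e.} \tag{2.9}$$

**Lemma 2.4.** *Let $G$ be regular, and let continuous functions $E_c$ satisfy (2.8) in a bounded open set $O$. Suppose that $E_c\to\infty$ in measure on $O\setminus G$, and that $E_c\to U$ locally uniformly in $O\cap G$. Then $U\to\infty$ at every point of $O\cap\partial G$.*

*Proof.* Let $U^M=\min(U,M)$ in $O\cap G$ and $U^M=M$ in $O\setminus G$. Fix $x_0\in O\cap\partial G$ and put $\ell=\liminf_{G\ni x\to x_0}U^M(x)\in[-K,M]$. For $x\in G$ near $x_0$ and $r=2d(x)$, passing to the limit in (T.i) gives

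$$U^M(x)\ge|B_r|^{-1}\int_{B_r(x)}U^M-b(M)r^2 .$$

By (1.5), $\ell\ge\kappa_0M+(1-\kappa_0)\ell$. Hence $\ell=M$ for every $M$. ∎

**Proposition 2.5.** *Let $G$ be regular and $G\Subset O$. Let continuous functions $E_c$ satisfy (2.8) and tend to infinity in measure on $O\setminus G$. Suppose that on each open set $G'\Subset G$ we have $\Delta E_c=b_c(E_c)$ and $E_c\le K(G')$ for large $c$. Then the large solution $V_{G,k}$ exists, and $b_c'(E_c)\to V_{G,k}$ locally uniformly in $G$.*

*Proof.* By interior estimates, every sequence has a subsequence converging locally uniformly in $G$ to a solution of $\Delta U=b(U)$. By Lemma 2.4, $U\to\infty$ at $\partial G$. If $k<\infty$, the weak maximum principle gives $U\ge-k$, and the strong one gives $U>-k$. Thus $b'(U)$ is a large solution. By uniqueness the whole family converges. ∎

The arguments of this subsection also apply with $b$ in place of $b_c$. Take a ball $O\Supset G$ and the solutions $E_c\in H_0^1(O)$ of $-\Delta E_c+b(E_c)=c\chi_{O\setminus G}$. Then (2.9), (T.ii) and Proposition 2.5 show that $V_{G,k}$ exists for every regular set $G$.

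## 3. Convergence of the linearized equation for fixed $u$

For regular $G$ let $X_G=\{v\in H^1(G):v/d\in L^2(G)\}$, with norm $\|\nabla v\|_{L^2}+\|v/d\|_{L^2}$. Multiplication by cut-off functions of $d/\varepsilon$ shows that $C_c^\infty(G)$ is dense in $X_G$. In particular, $X_G\subset H_0^1(G)$. By (2.6) and the Lax–Milgram lemma, the equation

$$-\Delta p+V_{G,k}\,p=h\quad\text{in }G$$

has a unique solution $p=R_{G,k}h\in X_G$ for each $h\in H^{-1}(G)$. We extend it by zero.

**Lemma 3.1.** *Let $G\subset\Omega$ be regular and $V_c\to V_{G,k}$ locally uniformly in $G$. Let $h_c\to h$ in $H^{-1}(\Omega)$, and let $v_c\in H_0^1(\Omega)$ solve $-\Delta v_c+V_cv_c=h_c$. Then $v_c\rightharpoonup R_{G,k}h$ in $H^1(G)$.*

*Proof.* The integrals $\int_\Omega(|\nabla v_c|^2+V_cv_c^2)$ are bounded. By Fatou's lemma and (2.6), every weak limit belongs to $X_G$. It solves the limit equation in the sense of distributions, and density identifies it as $R_{G,k}h$. ∎

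Now fix $u\in L^\infty(\Omega)$ with state $y$ and multiplier $\lambda$. The inactive set and the open biactive set are

$$\mathcal I=\{x\in\Omega:y<\psi\},\qquad G=\operatorname{int}\{x\in\Omega:y=\psi\}\setminus\operatorname{supp}\lambda .$$

**Assumption 3.2.**

(i) The sets $\mathcal I$ and $G$ are regular or empty, and $\lambda>0$ a.e. in $\Omega\setminus(\mathcal I\cup G)$.

(ii) For every component $I$ of $\mathcal I$ there is a ball $B_r(x_0)$ with $x_0\in\partial I$ such that $\lambda>0$ a.e. in $(B_r(x_0)\cap\Omega)\setminus I$.

Condition (ii) holds if each component has a piece of boundary in common with the strictly active set, or reaches a point of $\partial\Omega$ where $\psi>0$.

**Theorem 3.3.** *Under Assumption 3.2, $V_c\to V_{G,k}$ locally uniformly in $G$. For every $h\in H^{-1}(\Omega)$,*

$$S_c'(u)h\longrightarrow v_{\mathcal I}+R_{G,k}h\qquad\text{strongly in }H_0^1(\Omega),$$

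*where $v_{\mathcal I}\in H_0^1(\mathcal I)$ solves $-\Delta v_{\mathcal I}=h$ in $\mathcal I$.*

*Proof.* The function $E_c=M_c+\Lambda_c(y_c-y)$ satisfies $E_c\ge U_c$, with equality in $\Omega\setminus\mathcal I$, and

$$-\Delta E_c+b_c(U_c)=\Lambda_c\lambda\ \text{ in }\Omega,\qquad E_c=M_c\ \text{ on }\partial\Omega .$$

Extend it by $M_c$ to a large ball $O\Supset\Omega$. For $M<M_c$, the function $\min(E_c,M)$ is constant near $\partial\Omega$. Hence (2.8) holds in $O$. By (2.9), $E_c\to\infty$ in measure on $\{\lambda>0\}$, and the same is true outside $\Omega$.

Let $I$ be a component of $\mathcal I$. By (2.2), $E_c$ is harmonic on any $I'\Subset I$ for large $c$. Suppose that $E_c$ does not tend to infinity locally uniformly in $I$. By Harnack's inequality, a subsequence then converges to a harmonic function $U\ge-K$. Lemma 2.4 and Assumption 3.2(ii) show that $U\to\infty$ on $\partial I\cap B_r(x_0)$.

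Since $I$ is regular, Wiener's criterion provides a harmonic function $\omega\in C(\bar I)$ with boundary values $(1-2|x-x_0|/r)_+$. It is positive in $I$. The maximum principle gives $U+K\ge M\omega$ for every $M$, which is impossible.

Thus $E_c\to\infty$ in measure on $O\setminus G$. In $G$ we have $u+\Delta\psi=0$ and $E_c=U_c$. Lemma 2.2 and Proposition 2.5 prove the first claim. We also obtain $V_c\to\infty$ in measure on $\Omega\setminus(\mathcal I\cup G)$.

Let $v$ be a weak accumulation point of $v_c=S_c'(u)h=(-\Delta+V_c)^{-1}h$. Since $\int V_cv_c^2$ is bounded, $v=0$ a.e. outside $\mathcal I\cup G$. By Lemma 3.1, $v\chi_G=R_{G,k}h\in H_0^1(G)$. Hence $v\chi_{\mathcal I}\in H_0^1(\mathcal I)$ by (T.iii). On compact subsets of $\mathcal I$ we have $V_c=0$ for large $c$, so $v\chi_{\mathcal I}=v_{\mathcal I}$.

Finally,

$$\int_\Omega|\nabla v_c|^2+\int_\Omega V_cv_c^2=\langle h,v_c\rangle\to\langle h,v\rangle=\int_\Omega|\nabla v|^2+\int_GV_{G,k}v^2 .$$

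The lower limit of each term on the left is at least the corresponding term on the right. Hence both terms converge, and the convergence is strong. ∎

**Remark 3.4.** Strong operator limits $L$ of Gâteaux derivatives of $S$ solve Dirichlet problems on quasi-open sets [14]. They therefore satisfy $\langle h,Lh\rangle=\|\nabla Lh\|_{L^2}^2$. If $G\ne\emptyset$, the limit in Theorem 3.3 violates this identity. So the larger generalized derivative used in [1] is needed even when $S_c'(u)$ converges strongly.

## 4. Limit multipliers of stationary points of $(\mathrm P_c)$

Let $(y_c,u_c,p_c)$ solve (1.2) along a sequence $c\to\infty$, with $u_c\rightharpoonup u^*$ in $L^2(\Omega)$. Let $y^*,\lambda^*$ be the state and multiplier of $u^*$. Since $\Delta y_c$ is bounded in $L^\infty$, (2.2) gives $y_c\to y^*$ uniformly and $\lambda_c\rightharpoonup\lambda^*$. The adjoint states are bounded in $H_0^1\cap L^\infty$, and $\int V_cp_c^2\le K$.

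Theorem 3.3 does not apply here, because (2.3) multiplies any change of the control by $\Lambda_c$. We have to use the optimality system to locate the set where $u_c$ leaves its bound.

**Theorem 4.1.** *Let $G\subset O\subset\{x\in\Omega:y^*=\psi\}$ be open sets, let $G$ be regular, and put $N=O\setminus\bar G$. Assume*

$$u_a=-\Delta\psi\ \text{ in }O,\qquad u_d\le u_a\ \text{ and }\ y_d<\psi\ \text{ in }G,$$

*together with one of the following conditions.*

*(a) $G=\Omega$.*

*(b) $G\Subset O$, $u_d>u_a$ in $N$, and $\lambda^*>0$ a.e. in $N$.*

*(c) $k<\infty$, and $u_d\ge u_a$ and $y_d>\psi$ in $N$. There is a compact set $C$ with $\bar G\subset C\subset O$ that contains no component of $N$. There is a nonnegative $q\in H^1(\Omega)$ with $-\Delta q\ge y^*-y_d$ in $\Omega$ and $q=0$ in $O\setminus C$.*

*Set $\hat p=R_{G,k}(\psi-y_d)$. Then $\hat p>0$ in $G$, $p_c\rightharpoonup\hat p$ in $H^1(O)$, and*

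$$p_c\to\hat p,\qquad\mu_c\to V_{G,k}\,\hat p\qquad\text{locally uniformly in }G .$$

Thus the selected multipliers violate both sign conditions of strong stationarity at every point of $G$. In case (b), $G$ is surrounded by the strictly active set. In case (c) all of $O$ may be biactive, and the method singles out the part where $y_d<\psi$.

We need two nondegeneracy estimates. The first is classical, cf. [4].

**Lemma 4.2.** *Let $\omega\in C(\bar B_r(0))$ with $\omega(0)>0$, and let $\gamma>0$.*

*(i) If $\Delta\omega\ge\gamma$ in $\{\omega>0\}$, then $\max\omega\ge\gamma r^2/(2n)$.*

*(ii) Let $P\in C(\bar B_r(0))$ be nonnegative. If $\Delta\omega\ge P$ and $-\Delta P\ge\gamma$ in $\{\omega>0\}$, then $\max\omega\ge\gamma r^4/640$.*

*Proof.* For (i), apply the maximum principle to $\omega-\gamma|x|^2/(2n)$ in $\{\omega>0\}$.

For (ii) we may take $\gamma=1$. Intersecting $B_r$ with a smooth open set, we find $D$ with

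$$B_r\cap\{\omega\ge\omega(0)/2\}\subset D\subset B_r\cap\{\omega>0\}.$$

This set satisfies an exterior ball condition. So there is $\tau\in C(\bar D)$ with $-\Delta\tau=1$ in $D$ and $\tau=0$ on $\partial D$. We have $0\le\tau\le P$. Consider

$$\Psi=\omega+\tfrac14\tau^2-\tfrac1{16}|x|^2\tau-\tfrac1{640}|x|^4 .$$

Since $n\le3$,

$$\Delta\Psi\ge\Big(\frac12-\frac n8\Big)\tau+\frac12\Big|\nabla\tau-\frac x4\Big|^2+\Big(\frac1{32}-\frac{n+2}{160}\Big)|x|^2\ge0\quad\text{in }D .$$

Now $\Psi(0)\ge\omega(0)$, while $\Psi\le\omega(0)/2$ on $\partial D\cap B_r$. Hence $\Psi$ has a positive maximum on $\partial D\cap\partial B_r$, where it equals $\omega-r^4/640$. ∎

**Lemma 4.3.** *Suppose that $Z_c\ge0$ and $f_c\ge\kappa/c$ on $\bar B_r(x_0)\subset\Omega$ for large $c$. Then $U_c\to\infty$ uniformly on $B_{r/2}(x_0)$.*

*Proof.* Choose $\eta>0$ with $\beta(\eta)<\kappa$. For large $c$, the function $\eta(1-|x-x_0|^2/r^2)$ is a subsolution of (2.1). Hence $Z_c\ge3\eta/4$ on the smaller ball, while $z_c,\sigma_c\to0$. ∎

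*Proof of Theorem 4.1.* The asserted limits do not depend on a subsequence, so we may assume $p_c\rightharpoonup p^*$ in $H_0^1(\Omega)$. We say that a property holds *eventually in* an open set if it holds on each compact subset for large $c$. Note that $f_c=u_c-u_a\ge0$ in $O$, and that $\omega_c=-Z_c/c^2$ tends to zero uniformly in $O$.

Kato's inequality gives $\Delta(p_c)_\pm\ge-K$. By (T.i),

$$(p_c)_\pm\to0\ \text{ locally uniformly in any open set where }(p^*)_\pm=0 . \tag{4.1}$$

The main task is to prove, in cases (b) and (c), that

$$U_c\to\infty\quad\text{locally uniformly in }N. \tag{4.2}$$

*Step 1: proof of (4.2) in case (b).* At every point either $V_c=c$ or $\lambda_c\le1/(2c)$. Hence $\lambda_cp_c\to0$ in $L^2$, and $\lambda^*p^*=0$. It follows that $p^*=0$ in $N$. By (4.1) and (1.2c), $f_c\to\min(u_d,u_b)-u_a>0$ locally uniformly in $N$.

On $\{\omega_c>0\}$ we have $\Delta\omega_c=f_c$. Lemma 4.2(i) shows that $Z_c\ge0$ eventually in $N$, and Lemma 4.3 gives (4.2).

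*Step 2: case (c), the set where $p^*\le0$.* Let $\Sigma$ be the largest open subset of $N$ on which $p^*\le0$ a.e. Comparison in (1.2b) gives $p_c\le q+(-\Delta)^{-1}|y_c-y^*|$. Thus $O\setminus C\subset\Sigma$, and $\Sigma$ meets every component of $N$.

On each compact subset of $N$ we have $y_d-y_c\ge\gamma>0$ for large $c$. There $\Delta p_c\ge\gamma$ on $\{p_c>0\}$. By (4.1) and Lemma 4.2(i), $P_c=-p_c\ge0$ eventually in $\Sigma$.

On a closed ball $\bar B_r(x_0)\subset\Sigma$ we then have $-\Delta P_c+cP_c\ge\gamma$. Comparison and (1.2c) give, for large $c$,

$$P_c\ge\frac\gamma{2c}\Big(1-\frac{|x-x_0|^2}{r^2}\Big),\qquad f_c\ge\min(P_c/\alpha,\,u_b-u_a)\ge\kappa P_c .$$

Where $\omega_c>0$ we have $\lambda_c=V_c=0$, so $\Delta\omega_c\ge\kappa P_c$ and $-\Delta P_c\ge\gamma$. Lemma 4.2(ii) shows that $Z_c\ge0$ eventually in $\Sigma$. By Lemma 4.3, $U_c\to\infty$ locally uniformly in $\Sigma$.

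In particular, $U_c\to\infty$ on the boundary of any open set $O'$ with $C\subset O'\Subset O$. By (2.8), $U_c\ge-K$ eventually in $O$.

*Step 3: case (c), proof of $\Sigma=N$.* Otherwise $\partial\Sigma$ meets $N$. Close to such a point we find $x_1\in\Sigma$ such that $\bar B_{2\rho}(x_1)\subset N$, where $\rho=\operatorname{dist}(x_1,\partial\Sigma)$. For small $r>0$ put $t=|x-x_1|-\rho+r$. The constants below are independent of $r$.

Define $U_0$ by $b'(U_0)=a_0t^{-2}$, where $a_0=2k/(k-1)>2$. Inserting $a_0t^{-2}$ into (2.5) shows that

$$\Delta U_0\ge b(U_0)\qquad\text{for }0<t\le\delta_0:=\frac\rho{2(k-1)} .$$

Choose $K_1\ge1$ such that $U_0-K_1\le-K$ for $t=\delta_0$. Since $b(U_0)>b(U_0-K_1)$, the function $U_0-K_1$ is a subsolution of (2.3) on $\{r/2\le t\le\delta_0\}$ for large $c$. The inner boundary of this annulus lies in $\Sigma$. By Step 2 and comparison, $U_c\ge U_0-K_1$ on the annulus.

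Fix $s>2$ and $a_1$ with $s(s-1)<a_1<a_0$. As $k$ is finite, $t^2b'(U_0-K_1)\to a_0$ for $t\to0$. Hence there is $\delta_1\le\delta_0$ such that, for large $c$,

$$V_c\ge a_1t^{-2}\quad\text{and}\quad(-\Delta+V_c)\,t^s\ge0\qquad\text{on }\{r/2\le t\le\delta_1\}.$$

On this set $(-\Delta+V_c)p_c\le0$. Moreover, $p_c\le0$ for $t\le r/2$, and $p_c$ is uniformly bounded. Therefore $p_c\le K_2t_+^s$ for $t\le\delta_1$.

Now choose $r\le\delta_1/3$ so small that $K_2(3r)^s<\gamma r^2/(2n)$. Lemma 4.2(i), applied on balls of radius $r$, gives $p_c\le0$ in $B_{\rho+r}(x_1)$ for large $c$. This contradicts the definition of $\rho$. So $\Sigma=N$, and (4.2) follows from Step 2.

*Step 4: the control bound is active in $G$.* In cases (b) and (c), (4.2) implies $V_c\to\infty$ in $N$, so $p^*=0$ there. By (T.iii), $p^*|_G\in H_0^1(G)$. In case (a) this is immediate.

On each compact subset of $G$ we have, for large $c$,

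$$\Delta(-p_c)\ge y_c-y_d\ge\gamma>0\qquad\text{on }\{p_c<0\}.$$

Thus $(p^*)_-\in H_0^1(G)$ is subharmonic in $G$ and vanishes. By (4.1) and Lemma 4.2(i), $p_c\ge0$ eventually in $G$. Since $u_d\le u_a$, (1.2c) gives $f_c=0$ eventually in $G$.

*Step 5: conclusion.* We apply Proposition 2.5 to $U_c$, using Lemma 2.2 for the upper bound. In cases (b) and (c) we work in an open set $O'$ with $G\Subset O'\Subset O$. There (4.2) supplies both (2.8) and the divergence outside $G$. In case (a) we have $\psi=0$ on $\partial\Omega$, and we extend $U_c$ by $M_c$ as in Theorem 3.3.

It follows that $V_c\to V_{G,k}$ locally uniformly in $G$. Lemma 3.1 gives $p^*=\hat p$ in $G$, and both functions vanish a.e. in $O\setminus G$. Interior estimates give locally uniform convergence of $p_c$, hence of $\mu_c$. Positivity of $\hat p$ follows from the strong maximum principle. ∎

**Remark 4.4.** All three cases occur on the unit ball with $\psi=u_a=0$ and $u_b=1$. Here $y^*=0$, and global minimizers of $(\mathrm P_c)$ converge to the unique minimizer of (P).

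For (a), take $n=2$, $k=\infty$, $u_d=0$ and $y_d=-16(1-|x|^2)$. Then $V_{\Omega,\infty}=8(1-|x|^2)^{-2}$, and the selected multipliers are

$$p^*=(1-|x|^2)^2,\qquad\mu^*=8 .$$

For (b), take $y_d=-1$, $u_d=|x|^2-\frac14$ and $G=B_{1/2}$.

For (c), take $u_d=0$, $y_d=|x|^2-\frac14$ and $G=B_{1/2}$. A suitable barrier is $q=(R^2-|x|^2)_+^2/(4n+8)$ with $R^2=(n+2)/(4n)$ and $C=\bar B_R$.

## 5. Two model problems

Proposition 2.3 and the maximum principle give

$$0<R_{\Omega,k}1<R_{\Omega,l}1<(-\Delta)^{-1}1\quad\text{in }\Omega,\qquad 2\le k<l\le\infty. \tag{5.1}$$

### 5.1. Necessity of the order condition

Consider example (1.3) with an arbitrary profile $\beta$. The maximum principle gives $Z_c\ge0$ for every admissible control. Hence $y_c-y_d>0$ and $p_c\ge0$ for large $c$. So $u_c=0$ is the only stationary point of $(\mathrm P_c)$, and it is the global minimizer.

**Theorem 5.1.** *In example (1.3), let $\Omega$ be the unit ball and $\bar\lambda=0$. The following are equivalent.*

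*(i) The family $p_c$ converges weakly in $H_0^1(\Omega)$ as $c\to\infty$.*

*(ii) The smoothing has an order $k\in[2,\infty]$.*

*In this case $p_c\to R_{\Omega,k}1$ strongly in $H_0^1(\Omega)$, and different orders give different limits.*

*Proof.* If (ii) holds, apply Theorem 3.3 with $u=0$ and $G=\Omega$, and use (5.1). Conversely, assume $p_c\rightharpoonup p^*$.

*Step 1: convergence of the potentials.* The function $Z_c$ solves $\Delta Z_c=c\beta(Z_c)$ with boundary value $\frac12$. It is positive, radial and increasing in $r=|x|$. So $V_c$ is nondecreasing in $r$. By Helly's theorem, every sequence has a subsequence converging pointwise to a nondecreasing function $V:[0,1)\to[0,\infty]$.

Let $R\in[0,1]$ be such that $V<\infty$ on $[0,R)$ and $V=\infty$ on $(R,1)$. Then $p^*=0$ for $|x|>R$. In $B_R$ we have $-\Delta p^*+Vp^*=1$, and hence $p^*>0$. Thus $p^*$ determines $R$, and it determines $V$ almost everywhere. Consequently the whole family $V_c$ converges to $V$ in $L^1_{\rm loc}([0,R))$, with locally uniform bounds, and tends to infinity on $(R,1)$.

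*Step 2: normalization.* The number $\zeta_c=Z_c(0)>0$ depends continuously on $c$, and $c\beta(\zeta_c)/(2n)\le\frac12$. So for every sufficiently negative $t$ we can choose $c=c(t)$ with $\beta(\zeta_c)=e^t$, and $c(t)\to\infty$ as $t\to-\infty$. Put

$$Q(t)=\beta^{-1}(e^t),\qquad s(t)=c(t)e^t,\qquad Y_c=\frac{Z_c-\zeta_c}{c\beta(\zeta_c)},\qquad\varrho_c=\frac{\beta(Z_c)}{\beta(\zeta_c)} .$$

Then

$$\Delta Y_c=\varrho_c,\qquad\varrho_c'=V_cY_c',\qquad Y_c(0)=0,\quad\varrho_c(0)=1, \tag{5.2}$$

and, for $c=c(t)$,

$$Q(t+\log\varrho_c)-Q(t)=s(t)\,Y_c. \tag{5.3}$$

Since $\varrho_c\ge1$, we have $Y_c'\ge r/n$. For large $c$, the function $\varrho_c$ reaches the value $e$ at a radius less than one. At that radius $Y_c\le e/(2n)\le1$. Hence

$$Q(t+1)-Q(t)\le s(t). \tag{5.4}$$

*Step 3: $R>0$.* If $R=0$, then (5.2) gives $\varrho_c(\frac12)\to\infty$. Comparison on a ball of radius $\frac12$ centered at a point with $|x|=\frac12$ shows $Z_c(\frac12)\le\zeta_{c/4}$. Hence $\beta(\zeta_{c/4})/\beta(\zeta_c)\to\infty$, and iteration yields $\beta(\zeta_c)\le Kc^{-4}$. This means $s(t)\le Ke^{3t/4}$.

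Summing (5.4) gives $Q(t)\le Ke^{3t/4}$, that is, $z\le K\beta(z)^{3/4}$ for small $z$. This contradicts the bound $\beta(z)\le Kz^2$, which holds because $\beta\in C^{1,1}$.

*Step 4: the limit is not constant.* Written in integral form, (5.2) is a linear Volterra system. By Step 1 and Gronwall's lemma, $(Y_c,\varrho_c)\to(Y,\varrho)$ locally uniformly on $[0,R)$.

Suppose $\varrho\equiv1$. Let $\kappa=R^2/(8n)$ and $0<\eta<\kappa$. Evaluating (5.3) at $r=R/2$ and using (5.4), we get

$$Q(t+\eta)-Q(t)\ge\kappa\,\big(Q(t+1)-Q(t)\big)$$

for all $t$ below some $T$. Since $Q(-\infty)=0$, integration gives $\int_T^{T+\eta}Q\ge\kappa\int_T^{T+1}Q$. But $Q$ is positive and increasing, so the left side is at most $\eta\int_T^{T+1}Q$. Hence $\varrho\not\equiv1$.

*Step 5: regular variation.* We finish with the convergence-of-types argument of extreme value theory, cf. [3, 7]. As $V$ is nondecreasing, $\varrho$ is strictly increasing where it exceeds one. By (5.3), there is $h_0>0$ such that

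$$H(h)=\lim_{t\to-\infty}\frac{Q(t+h)-Q(t)}{s(t)} \tag{5.5}$$

exists for $0<h<h_0$. It equals $Y(\varrho^{-1}(e^h))$, which is positive, continuous and strictly increasing. For $h,h'>0$ with $h+h'<h_0$ it follows that

$$\frac{s(t+h)}{s(t)}\to\frac{H(h+h')-H(h)}{H(h')} .$$

This limit is positive, continuous and multiplicative in $h$, so it equals $e^{\xi h}$ for some $\xi\in\mathbb R$. By iteration, both $s(t+h)/s(t)\to e^{\xi h}$ and (5.5) extend to all real $h$, with $H(h+h')=H(h)+e^{\xi h}H(h')$. Thus $H(h)=a\int_0^he^{\xi\tau}d\tau$ for some $a>0$.

The quotients in (5.5) are concave functions of $e^h$, so their derivatives converge as well. This gives $Q'(t)/s(t)\to a$. Therefore $\ell=(\beta^{-1})'$ varies regularly at zero with index $\xi-1$. Integrability of $\ell$ implies $\xi\ge0$, and $\beta^{-1}(x)\ge\kappa\sqrt x$ implies $\xi\le\frac12$.

Karamata's theorem [3, Section 1.5] states that $\int_0^xg\sim xg(x)/(1+\xi)$ as $x\searrow0$ if $g$ varies regularly at zero with index $\xi>-1$. With $g(x)=x\ell(x)$ and $x=\beta(z)$ we obtain

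$$\theta(z)=\frac{\int_0^x\tau\ell(\tau)\,d\tau}{x^2\ell(x)}\longrightarrow\frac1{1+\xi}.$$

This is (ii) with $k=1/\xi$. ∎

**Remark 5.2.** Take a convex $C^2$ profile with $\beta(z)=z^4(1+\eta\sin\log z)$ for small $z>0$, where $\eta>0$ is small. It satisfies all assumptions (B.i)–(B.v) of [15]. Near zero, $\theta$ is periodic in $\log z$. It is not constant, since a constant $\theta$ would make $\beta$ a pure power. So in the setting of Theorem 5.1 the adjoint states do not converge, although $u_c=u^*$ for all large $c$. The passage to subsequences in [15, Proposition 3.4] and [1, Theorem 1.4] cannot be avoided.

### 5.2. Dependence of the limit controls on the order

Let $\Omega$ and $\bar\lambda$ again be as in the standing assumptions, and take

$$\psi=0,\qquad u_a=-1,\quad u_b=0,\qquad y_d=-1,\qquad u_d=a/\alpha,\quad a\ge0 .$$

For admissible controls $S(u)=(-\Delta)^{-1}u$, so (P) is strictly convex. The control $u=0$ is optimal if and only if $a\ge a_*:=\max(-\Delta)^{-1}1$. It is C-stationary for every $a\ge0$, with $p^*=0$ and $\mu^*=1$.

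Put $a(k)=\max R_{\Omega,k}1$. By (5.1), this number lies in $(0,a_*)$ and increases strictly with $k$.

**Theorem 5.3.** *Let the smoothing have order $k$.*

*(i) If $a>a(k)$, then $u=0$ is a strict local minimizer of $(\mathrm P_c)$ in $L^2(\Omega)$ for all large $c$.*

*(ii) If $a<a(k)$, then no sequence of stationary points of $(\mathrm P_c)$ with $c\to\infty$ converges weakly to $u=0$.*

*Proof.* Let $V_c^0$ and $p_c^0$ be the potential and the adjoint state of the control zero. By Theorem 3.3, $p_c^0\to R_{\Omega,k}1$ in $H_0^1(\Omega)$.

(i) For large $c$ we have $p_c^0\ge0$, and its extension by zero satisfies $\Delta p_c^0\ge-K$ in $\mathbb R^n$. By (T.i), $\limsup_c\max p_c^0\le a(k)<a$. For fixed $c$, the adjoint state $p_c(u)\in L^\infty$ depends continuously on $u\in L^2$. Hence $p_c(u)\le a$ for $u$ near zero. For admissible $u\ne0$ near zero we have $u\le0$, and so

$$J(S_c(u),u)-J(S_c(0),0)=\int_0^1\big(p_c(\tau u)-a,\,u\big)_{L^2}\,d\tau+\frac\alpha2\|u\|_{L^2}^2>0 .$$

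(ii) Suppose that $u_c\rightharpoonup0$ are stationary, with $p_c\rightharpoonup p^*$ along a subsequence. Since $u_c\le0$, comparison gives $V_c\le V_c^0$. As $y_c-y_d\to1$ uniformly,

$$p_c\ge(1-o(1))\,(-\Delta+V_c^0)^{-1}1 .$$

Therefore $p^*\ge R_{\Omega,k}1$. The limit of (1.2c) requires $p^*\le a$, which contradicts $a<a(k)$. ∎

In particular, let $a(3)<a<a(\infty)$. With the smoothing function of [11, 15], the non-optimal control zero is a strict local minimizer of $(\mathrm P_c)$ for all large $c$. With a smoothing of infinite order, it is not even a limit of stationary points.
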